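\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{The Number of Linear Constraints in Exact Completely Positive Relaxations of Quadratic Programs with Non-Intersecting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
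\maketitle

\begin{abstract}
\noindent
Kojima, Kim and Arima showed how to add non-intersecting quadratic inequalities to a quadratic program without losing the exactness of its convex relaxation. Each inequality costs one linear constraint. This paper determines how many linear constraints, besides the normalization, are needed in a completely positive relaxation that is exact for every objective function. The order of the matrix variable is unrestricted, and the constraints must not depend on the objective. If the given feasible region is, in conic form, a finite union of polyhedral cones, then two constraints suffice for any finite number of added inequalities. A tetrahedron with three touching ellipsoidal hollows needs two. For the product of a set of $M$ points and a polytope of dimension at least two with one or more non-touching ellipsoidal hollows, the minimum is exactly $M$. Hence, when $M\geq3$, no choice of auxiliary variables turns such a product into a non-intersecting extension of a polyhedral problem.
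\end{abstract}

\section{Introduction}

A quadratically constrained quadratic program (QCQP) has a quadratic objective function and quadratic inequality constraints. Its semidefinite programming (SDP) relaxation and its completely positive programming (CPP) relaxation replace the rank-one matrix $xx^T$ by a matrix variable in a convex cone. Burer \cite{Burer} proved that the CPP relaxation is exact for linearly constrained problems in nonnegative and binary variables. For these problems, all constraints except the normalization can be merged into one linear equation \cite{AKK14}. A single Lagrange multiplier then remains, which is the basis of the Lagrangian method of \cite{KKT}.

\medskip

Kojima, Kim and Arima \cite{KKA} gave non-intersecting quadratic constraint (NIQC) conditions under which an exact relaxation stays exact when $m$ quadratic inequalities are added. Their theorem extends results of \cite{JY,YAB} and covers CPP relaxations. The extended relaxation has $m$ more linear constraints, and its dual has $m$ more multipliers.

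This paper asks how far that number can be reduced. We allow any number of auxiliary variables, and we require one system of constraints to be exact for all objective functions. Let $\rho$ denote the least number of linear constraints in such a CPP relaxation, not counting the normalization (Definition~\ref{def:rho}). It is zero for a finite union of polytopes, so it measures only the cost of the curved constraints. We consider the following classes.
\begin{description}
\item{(a)} A finite union of polyhedral cones, with finitely many inequalities added under the conditions of \cite{KKA}. Here $\rho\leq2$. Moreover, $\rho\leq1$ if no two added inequalities are active at the same nonzero feasible point. See Section~\ref{sec:upper}.
\item{(b)} A product $F\times Z$. Here $Z$ is a finite set, and $F$ is a polytope of dimension at least two with one or more ellipsoidal hollows whose closures are disjoint. In this case $\rho=|Z|$. See Section~\ref{sec:comb}.
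\item{(c)} A tetrahedron with three explicit, mutually touching ellipsoidal hollows. This region belongs to (a) and has $\rho=2$. See Section~\ref{sec:stqp}.
\end{description}

The contributions of the paper are the following.
\begin{itemize}
\item For class (a), the $m$ linear constraints of \cite{KKA} are reduced to two, independently of $m$ and of the dimension. By (c), two is best possible.
\item For class (b), we determine $\rho$ exactly. It does not depend on the number of hollows, but every value of the discrete variable requires its own constraint. The least order of the matrix variable is $\Theta(\sqrt{|Z|})$ for fixed $F$.
\item Together these results set a limit on the extension method itself. Starting from a finite union of polyhedral cones in any dimension, it cannot represent a triangle with one circular hollow together with two independent binary variables (Corollary~\ref{cor:limit}).
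\end{itemize}
These results concern the structure of exact formulations and are not algorithmic. The construction for (a) may have very large order. For non-touching ellipsoidal hollows, we also give a two-constraint relaxation whose order is polynomial in the problem size and in the logarithm of the inverse separation.

\subsection*{Outline of the paper}

Section~\ref{sec:prelim} defines $\rho$ and recalls the NIQC conditions. Section~\ref{sec:main} states the main theorems, compares them with earlier work, and proves the upper bound for (a). Section~\ref{sec:lower} develops a lower-bound technique and applies it to (b) and (c). Section~\ref{sec:concl} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}

The notation below is used throughout:
\begin{eqnarray*}
&&\Sy^n:\ \text{the $n\times n$ symmetric matrices, with } \ip AX=\operatorname{trace}AX,\\
&&\Sy^n_+:\ \text{the positive semidefinite matrices in }\Sy^n,\\
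&&\M(\Omega)=\operatorname{co}\{xx^T:x\in\Omega\}\ \text{ for a closed cone }\Omega\subseteq\R^n,\qquad \CP^n=\M(\R^n_+),\\
&&\widehat S=\{\lambda(u,1):u\in S,\ \lambda\geq0\}\ \text{ for a compact set }S\subseteq\R^{n-1},\\
&&\J_0(B)=\{X\in\Sy^n_+:\ip BX=0\},\qquad \J_+(B)=\{X\in\Sy^n_+:\ip BX\geq0\},\\
&&\J_+(\BC)=\{X\in\Sy^n_+:\ip BX\geq0\ (B\in\BC)\}.
\end{eqnarray*}
Each $\M(\Omega)$ is a closed convex cone. A matrix $C$ is \emph{copositive} if $v^TCv\geq0$ for all $v\geq0$. The optimality conditions at an interior minimizer show that
\begin{equation}\label{eq:zero}
C\text{ copositive},\quad v>0,\quad v^TCv=0\qquad\Longrightarrow\qquad Cv=0,\quad C\succeq O.
\end{equation}

\subsection{A conic-form QCQP and its CPP representations}

A conic-form QCQP minimizes $x^TQx$ subject to $x\in\Omega$ and $x^THx=1$. A convex relaxation minimizes $\ip QX$ subject to $X\in\J$ and $\ip HX=1$, where $\J\supseteq\M(\Omega)$ is a convex cone. Minimization over a compact set $S$ is the case $\Omega=\widehat S$, $H=\operatorname{diag}(0,\ldots,0,1)$.

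\begin{definition}\label{def:rho}
A \emph{CPP representation} of a convex cone $\J\subseteq\Sy^n$, of \emph{order} $N$ and with $r$ \emph{constraints}, is an identity
\begin{equation}\label{eq:rep}
\J=\{\Phi(Y):Y\in\CP^N,\ \ip{A^k}{Y}=0\ (1\leq k\leq r)\},
\end{equation}
where $\Phi:\Sy^N\to\Sy^n$ is linear and $A^k\in\Sy^N$. We write $\rho(\J)$ for the least possible $r$, over all $N$, with $\rho(\J)=\infty$ if there is no representation. For compact $S$ we put $\rho(S)=\rho(\M(\widehat S))$.
\end{definition}

Under \eqref{eq:rep}, the relaxation becomes
\begin{equation}\label{eq:cpp}
\inf\{\ip{\Phi^*Q}{Y}:Y\in\CP^N,\ \ip{\Phi^*H}{Y}=1,\ \ip{A^k}{Y}=0\ (1\leq k\leq r)\}.
\end{equation}
Suppose that $S$ is compact with at least two points, and that $\J\supseteq\M(\widehat S)$. Then \eqref{eq:cpp} gives the minimum over $S$ for every $Q$ if and only if $\J=\M(\widehat S)$. Indeed, by separation, equality of the optimal values means that both cones have the same section $X_{nn}=1$. A convex cone is generated by such a section when the section is bounded and has at least two points.

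We call $\M(\Pi)$ \emph{polyhedrally generated} if $\Pi$ is a finite union of polyhedral cones. Examples are $\Sy^n_+$, its faces, and $\CP^n$. For a matrix $R$ we have $\M(R\,\R^N_+)=R\,\CP^NR^T$. Also, the diagonal blocks of a completely positive matrix range independently over completely positive cones. Hence every finite product of polyhedrally generated cones is a linear image of some $\CP^N$, and it may replace $\CP^N$ in \eqref{eq:rep} without changing $\rho$.

In particular, an inequality counts as one constraint, since it can be given a slack variable. Lower bounds on $\rho$ apply equally to the number of linear constraints of an SDP in standard form. Finally, $\rho$ does not increase under linear maps, and $\rho(\J+\J')\leq\rho(\J)+\rho(\J')$.

The next lemma is a form of facial reduction \cite{BW}.

\begin{lemma}\label{lem:dual}\mbox{}
\begin{description}
\item{(i)} If $\G$ is polyhedrally generated and $\ip C\cdot\geq0$ on $\G$, then $\G\cap C^\perp$ is polyhedrally generated.
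\item{(ii)} Suppose that \eqref{eq:rep} holds with $r=\rho(\J)$, and that $\ip Q\cdot\geq0$ on $\J$. Then $\Phi^*Q-\sum_ky_kA^k$ is copositive for some $y\in\R^r$.
\item{(iii)} Every face $\J'$ of $\J$ satisfies $\rho(\J')\leq\rho(\J)$.
\end{description}
\end{lemma}

\begin{proof}
(i) It suffices to treat $\G=\CP^N$. By \eqref{eq:zero}, the nonnegative zeros of $v^TCv$ form the union, over index sets $I$, of the polyhedral cones $\{v\geq0:\operatorname{supp}v\subseteq I,\ C_{II}v_I=0\}$. They generate $\CP^N\cap C^\perp$.

(ii) Suppose that $C=\sum_ky_kA^k$ is copositive for some $y\neq0$. We may then replace $\CP^N$ in \eqref{eq:rep} by $\CP^N\cap C^\perp$, on which one equation follows from the others. By (i), this contradicts the minimality of $r$. So the span of the $A^k$ meets the copositive cone only in $O$, and the sum of these two sets is closed. This sum is therefore the dual of the cone of feasible $Y$, and that dual contains $\Phi^*Q$.

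(iii) We may assume $r=\rho(\J)<\infty$. If $Q$ exposes $\J'$, let $C$ be the copositive matrix in (ii). Replacing $\CP^N$ by $\CP^N\cap C^\perp$ represents $\J'$ with $r$ constraints. Every face is reached by passing to an exposed face finitely many times.
\end{proof}

\subsection{Non-intersecting quadratic constraint conditions}

Let $\G\subseteq\K\subseteq\Sy^n_+$ be closed convex cones, $\F$ a face of $\K$ containing $\G$, and $\BC\subseteq\Sy^n$ a finite set. We keep the labels of \cite{KKA} for its two NIQC conditions.
\begin{description}
\item[(C2)] $\J_0(B)\subseteq\K$ and $\F\cap\J_0(B)\subseteq\G$ for all $B\in\BC$.
\item[(C3)] $\F\cap\J_0(B)\subseteq\J_+(B')$ for all distinct $B,B'\in\BC$.
\end{description}
Theorem 3.1 of \cite{KKA} assumes in addition that the relaxation over $\G$ is exact when solvable, and that the relaxation over $\G\cap\J_+(\BC)$ has a KKT point. It concludes that the latter has a rank-one optimal solution. We need the following version for cones, whose proof is taken from theirs.

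\begin{lemma}\label{lem:rog}
Let $\G=\M(\Pi)$ be polyhedrally generated, and assume (C2) and (C3). Then $\G\cap\J_+(\BC)=\M(\Omega)$, where $\Omega=\{x\in\Pi:x^TBx\geq0\ (B\in\BC)\}$.
\end{lemma}

\begin{proof}
It suffices to show that a generator $X$ of an extreme ray of $\G\cap\J_+(\BC)$ has rank one. If $\ip BX>0$ for all $B\in\BC$, then $X$ is extreme in $\G$, and we are done. Otherwise $X\in\J_0(B)$ for some $B\in\BC$. By the decomposition of Sturm and Zhang \cite{SZ}, every matrix in $\J_0(B)$ is a sum of rank-one matrices in $\J_0(B)$. The summands of $X$ lie in $\K$, hence in $\F$, and hence in $\G\cap\J_+(\BC)$. So $X$ has rank one.
\end{proof}

\begin{example}\label{ex:hollow}
Let $P\subseteq\R^d$ be a polytope with $d\geq2$. Let $E_j=\{u:q_j(u)<0\}$ $(1\leq j\leq m,\ m\geq1)$ be pairwise disjoint nonempty open ellipsoids contained in $P$. We call $F=P\setminus\bigcup_jE_j$ a \emph{hollowed polytope}. We call it \emph{separated} if the closures of the $E_j$ are pairwise disjoint.

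Let $\BC$ consist of the matrices $B^j\in\Sy^{d+1}$ of the $q_j$. The decomposition just quoted gives $\J_0(B^j)=\M(\widehat{\partial E_j})$. Thus (C2) and (C3) hold with $\G=\F=\K=\M(\widehat P)$, and $\M(\widehat F)=\M(\widehat P)\cap\J_+(\BC)$, as shown in \cite{YAB}.
\end{example}

\section{Main Theorems}\label{sec:main}

\begin{theorem}\label{thm:upper}
Let $\G=\M(\Pi)$ be polyhedrally generated, and let $\BC$ be a finite set satisfying (C2) and (C3) for some $\K$ and $\F$. Then
\[
\rho(\G\cap\J_+(\BC))\leq2 .
\]
The bound improves to $1$ if at most one of the forms $x^TBx$ $(B\in\BC)$ vanishes at each nonzero point of the set $\Omega$ in Lemma~\ref{lem:rog}.
\end{theorem}

\begin{theorem}\label{thm:discrete}
Let $F$ be a separated hollowed polytope, and let $Z\subseteq\R^k$ have $M\geq1$ elements. Then
\[
\rho(F\times Z)=M .
\]
The least order of a CPP representation of $\M(\widehat{F\times Z})$ lies between $\sqrt{2M}-1$ and $2N_0\lceil\sqrt M\rceil$, where $N_0$ is the order of any CPP representation of $\M(\widehat F)$.
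\end{theorem}

\begin{theorem}\label{thm:two}
Let $c^1,c^2,c^3\in\R^2$ be the vertices of an equilateral triangle with side length $2$, and let
\[
q_i(u)=\|(u_1,u_2)-c^i\|^2+i\,u_3^2-1\qquad(u\in\R^3,\ i=1,2,3).
\]
Let $P$ be a tetrahedron containing the ellipsoids $E_i=\{u:q_i(u)<0\}$. Then the hollowed polytope $F=P\setminus(E_1\cup E_2\cup E_3)$ has $\rho(F)=2$.
\end{theorem}

Theorem~\ref{thm:upper} also applies to the SDP setting of \cite{KKA}, where $\K=\Sy^n_+$ and $\G=\J_+(\AC)$ for a finite set $\AC$. Use it with $\F$ in place of $\G$, and keep the inequalities from $\AC$. This gives $\rho(\J_+(\AC\cup\BC))\leq|\AC|+2$.

The fact that a formulation violates (C2) does not by itself exclude a reformulation in more variables that satisfies it. The quantity $\rho$ does exclude this. Theorems~\ref{thm:upper} and~\ref{thm:discrete}, with Lemma~\ref{lem:dual}(iii), give the following.

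\begin{corollary}\label{cor:limit}
Let $F$ be a separated hollowed polytope, and let $Z$ be finite with $|Z|\geq3$. Then $\M(\widehat{F\times Z})$ is not a linear image of any cone $\G\cap\J_+(\BC)$ as in Theorem~\ref{thm:upper}, or of any face of such a cone, whatever its dimension and the size of $\BC$.
\end{corollary}

\subsection{Some existing results related to the main theorems}

The exact relaxations under NIQC conditions in \cite{AKW,AKK24,JY,KKA,YAB} use one linear constraint for each quadratic inequality. For a hollowed polytope, a simple saving is to introduce variables for a basis of the quadratic parts of the $q_j$ and to absorb the resulting linear inequalities into the polytope. This leaves $\min\{m,d(d+1)/2\}$ constraints in general. The merging in \cite{AKK14,KKT} adds up equations whose left sides are nonnegative on the orthant. It does not apply to hollows, since $q_j$ changes sign on $P$.

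Identity \eqref{eq:rep} is a lift in the sense of Gouveia, Parrilo and Thomas \cite{GPT}. For semidefinite lifts there are strong size bounds \cite{KL,LRS} and non-existence results \cite{BKT,Sch}. These do not by themselves restrict CPP representations. For example, $\CP^5$ has no semidefinite lift \cite{BKT}, and every $0/1$ polytope whose vertices are recognized by a small circuit has a small CPP representation \cite{FMPT}. Moreover, our lower bounds on $r$ hold with no restriction on $N$.

From Scheiderer \cite{Sch} we borrow the idea of examining a lift at a generic point with nonnegative polynomials rescaled toward that point. His obstruction is a polynomial that is not a sum of squares. Our test polynomials are univariate along each arc, so they are sums of squares, and we count the parameters needed to choose their Gram matrices.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

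We cover the feasible region by polyhedral cones, on each of which at most two constraints are small and the others are much larger. All pieces can then share the same two equations.

\begin{lemma}\label{lem:cover}
Let $q_1,\ldots,q_m$ be quadratic forms on a Euclidean space $L$. Let $\Pi\subseteq L$ be a finite union of polyhedral cones, and put $\Omega=\{x\in\Pi:q_i(x)\geq0\ (1\leq i\leq m)\}$. Assume one of the following.
\begin{description}
\item{(A)} $r=1$, and at most one $q_i$ vanishes at each nonzero point of $\Omega$.
\item{(B)} $r=2$, and for all $i\neq j$ there is a $\lambda>0$ such that $q_j+\lambda q_i\geq0$ on $L$.
\end{description}
Then, for every $\kappa>0$, there are finitely many triples $(T,I,\ell)$ with the following properties. The sets $T\subseteq\Pi$ are polyhedral cones that cover $\Omega$. Each $I\subseteq\{1,\ldots,m\}$ has at most $r$ elements. Each $\ell$ is a linear form, and on $T$ we have
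\begin{equation}\label{eq:cover}
\ell\geq0,\qquad |q_j|\leq\ell^2\quad(j\in I),\qquad q_i\geq\kappa\ell^2\quad(i\notin I).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $\dim L$. The triple $(\{0\},\emptyset,0)$ covers the origin. By compactness of the unit sphere, it suffices to cover $\Omega\cap V$, for each unit vector $x\in\Omega$ and some polyhedral cone $V$ with $x$ in its interior. Let $I(x)=\{i:q_i(x)=0\}$.

Suppose that $|I(x)|\leq r$. Take $I=I(x)$ and $\ell(z)=\epsilon\,x^Tz$, where $\epsilon>0$ satisfies $\kappa\epsilon^2<q_i(x)$ for all $i\notin I$. The inequalities \eqref{eq:cover} are strict at $x$, so they hold on a suitable $V$. We take as cones $T$ the intersections of $V$ with the polyhedral pieces of $\Pi$.

Otherwise (B) holds and $|I(x)|\geq3$. For distinct $i,j\in I(x)$, the nonnegative form $q_j+\lambda q_i$ vanishes at $x$. Hence $\nabla q_j(x)=-\lambda\nabla q_i(x)$ with $\lambda>0$. Three vectors that are pairwise negative multiples of one another are all zero. Thus $\nabla q_i(x)=0$ for every $i\in I(x)$. In other words, $q_i=q_i\circ\pi$ for these $i$, where $\pi$ is the orthogonal projection onto $L'=x^\perp$.

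Apply the induction hypothesis to the forms $q_i$ $(i\in I(x))$ on $L'$, with $L'$ in place of $\Pi$. This gives finitely many triples $(T',I,\ell')$. Each $\ell=\ell'\circ\pi$ vanishes at $x$. So we can choose $V$ such that $q_i\geq\kappa\ell^2$ on $V$ for all $i\notin I(x)$ and all these $\ell$. The intersections of the cones $V\cap\pi^{-1}(T')$ with the pieces of $\Pi$ cover $\Omega\cap V$ and satisfy \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\J=\G\cap\J_+(\BC)$. For the second assertion, (A) holds by assumption, and we go directly to Step 2.

\emph{Step 1: reduction to (B).} If some $\ip B\cdot$ does not take both signs on $\G$, replace $\G$ by $\G\cap\J_+(B)$ and delete $B$. The new cone is polyhedrally generated by Lemma~\ref{lem:dual}(i), and (C2) persists because of (C3). Also delete any $B$ whose removal does not change $\J$. Repeat these operations until neither applies.

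Let $L$ be the linear span of $\Pi$, and let $B,B'\in\BC$ be distinct. Since $\ip B\cdot$ takes both signs on $\G$, some $X^0$ in the relative interior of $\G$ lies in $\J_0(B)$. The range of $X^0$ is $L$. Let $x\in L$ satisfy $x^TBx=0$. For small $\epsilon>0$, both $\epsilon xx^T$ and $X^0-\epsilon xx^T$ lie in $\J_0(B)\subseteq\K$. Since $X^0\in\F$, we get $xx^T\in\F$, and (C3) gives $x^TB'x\geq0$.

We now use the following form of Finsler's lemma \cite{More}: if $B$ is indefinite and $x^TBx=0$ implies $x^TB'x\geq0$, then $B'+\lambda B\succeq O$ for some $\lambda\in\R$. We apply it on $L$. If $\lambda\leq0$, then $B'$ could be deleted. Hence $\lambda>0$, which is (B).

\emph{Step 2: construction.} Write $\BC=\{B^1,\ldots,B^m\}$ and $q_i(x)=x^TB^ix$. Put $a^i=1$ if $r=1$, and $a^i=(1,i)$ if $r=2$. For each $I$ with $|I|\leq r$, the vectors $a^i$ $(i\in I)$ are linearly independent. So there are $b^{I,j}\in\R^r$ $(j\in I)$ with $(a^i)^Tb^{I,j}=\delta_{ij}$ for $i,j\in I$. Choose $\kappa>0$ with
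\[
\kappa\geq2\sum_{j\in I}|(a^i)^Tb^{I,j}|\qquad\text{for all $i$ and $I$},
\]
and take the triples of Lemma~\ref{lem:cover}. For each triple, define a polyhedral cone and an $\R^r$-valued quadratic form by
\[
T^+=\{(x,\sigma)\in T\times\R^I:0\leq\sigma_j\leq\ell(x)\ (j\in I)\},\qquad
f_T(x,\sigma)=\sum_{j\in I}\bigl(q_j(x)-\sigma_j^2\bigr)b^{I,j}.
\]
Then
\begin{equation}\label{eq:dom}
(a^i)^Tf_T(x,\sigma)\leq q_i(x)\qquad\text{on }T^+\quad(1\leq i\leq m).
\end{equation}
Indeed, for $i\in I$ the left side equals $q_i-\sigma_i^2$. For $i\notin I$ it is at most $\kappa\ell^2\leq q_i$, because $|q_j-\sigma_j^2|\leq2\ell^2$ for $j\in I$.

Regard $f_T$ as a linear function of $Y_T\in\M(T^+)$, and let $X_T$ be the block of $Y_T$ belonging to $x$. The convex cone
\[
\J'=\Bigl\{\sum_TX_T:\ Y_T\in\M(T^+),\ \sum_Tf_T(Y_T)=0\Bigr\}
\]
has $\rho(\J')\leq r$. It lies in $\G$, and by \eqref{eq:dom} it lies in $\J_+(\BC)$. Conversely, let $x\in\Omega\cap T$, and put $\sigma_j=\sqrt{q_j(x)}$. Then $(x,\sigma)\in T^+$ and $f_T(x,\sigma)=0$, so $xx^T\in\J'$. Thus $\M(\Omega)\subseteq\J'\subseteq\J$, and Lemma~\ref{lem:rog} gives $\J'=\J$.
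\end{proof}

\subsection{A representation of polynomial order}

For separated hollows, one additional constraint lets us encode the pieces by binary variables.

\begin{proposition}
Let $F$ be a separated hollowed polytope, where $P\subseteq[0,1]^d$ is given by $m_0$ inequalities. Scale each $q_j$ to be $1$-Lipschitz on $[0,1]^d$ in the maximum norm. Let $\delta\in(0,1]$ be such that at most one $q_j$ is less than $\delta$ at each point of $P$. Then $\M(\widehat F)$ has a CPP representation with two constraints and order $O(m_0+md+d^2\log^2(4/\delta))$.
\end{proposition}

\begin{proof}
Attach to $u\in P$ a point $\bar u\in[0,1]^d$ with $\lceil\log_2(4/\delta)\rceil$ binary digits in each coordinate and $\|u-\bar u\|_\infty\leq\delta/4$. Each $q_j(\bar u)$ is affine in the digits and their pairwise products. Introduce binary variables $s_j$, and require $q_j(\bar u)\leq\delta/2$ if $s_j=1$ and $q_j(\bar u)\geq\delta/2$ if $s_j=0$. Introduce also the products $s_ju$. The standard linearizations describe all this by a bounded mixed-binary linear system of the stated size. Its solution set $P'$ projects onto $P$.

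The function $f=\sum_js_jq_j(u)$ is a quadratic form in the variables $(s_ju,s_j)$. On $P'$, $s_j=1$ implies $q_j(u)<\delta$, and $s_j=0$ implies $q_j(u)>0$. Hence at most one $s_j$ equals $1$, and $f\leq q_i(u)$ for every $i$. Also $f\geq0$ whenever $u\in F$. By Example~\ref{ex:hollow}, $\M(\widehat F)$ is therefore a projection of $\M(\widehat{P'})$ cut by the single linearized inequality $f\geq0$.

Finally, write the system for $P'$ with nonnegative slack variables and a complement for each binary variable, and homogenize it. Add the squares of the linear equations and the products of the binary variables with their complements, as in \cite{AKK14}. This gives one copositive form whose nonnegative zeros correspond to $\widehat{P'}$. So $\M(\widehat{P'})$ needs one constraint.
\end{proof}

\section{Lower bounds for exact CPP relaxations of QCQPs}\label{sec:lower}

Throughout this section, $S$ is $F\times Z$ or $F$ for a hollowed polytope $F$. By Theorem~\ref{thm:upper} and subadditivity, $\rho(S)$ is finite. We fix a representation \eqref{eq:rep} of $\M(\widehat S)$ with $r=\rho(S)$.

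\subsection{Certificates along a circular arc}

For a quadratic function $q$ with matrix $Q$, let $[q]$ be the block diagonal matrix with $N(N+1)/2$ copies of $\Phi^*Q$. Define $\widetilde A^k$ from $A^k$ in the same way. By Carath\'eodory's theorem, each $Y\in\CP^N$ is a sum of $N(N+1)/2$ matrices $xx^T$ with $x\geq0$. Stacking these vectors shows that every $s\in S$ has a \emph{lift}, that is, a vector $v\geq0$ with
\begin{equation}\label{eq:lift}
v^T[q]v=q(s)\ \text{ for every quadratic }q,\qquad v^T\widetilde A^kv=0\quad(1\leq k\leq r).
\end{equation}
If $q\geq0$ on $S$, then Lemma~\ref{lem:dual}(ii) gives a $y\in\R^r$ for which
\[
C=[q]-\sum_ky_k\widetilde A^k
\]
is copositive. We call $y$ a \emph{multiplier} and $C$ a \emph{certificate} of $q$. Every lift $v$ of $s$ satisfies $v^TCv=q(s)$.

We use three standard facts \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an interval is analytic and of constant sign on each of finitely many open subintervals that omit only finitely many points. Near an endpoint, such a function is a convergent Puiseux series.

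Hence every arc of an ellipse in $S$ contains a subarc with an analytic lift, each coordinate of which is identically zero or positive. When working with such a lift, we delete its zero coordinates and the corresponding rows and columns of all matrices. This preserves copositivity, and we then have $v>0$.

Given a hollow, we may choose affine coordinates $x$ on $\R^d$ in which it is the open unit ball. For a point $p$ on a great circle, put
\begin{equation}\label{eq:omega}
h(x)=\|x\|^2-1,\qquad\omega(x)=1-p^Tx,\qquad\text{so that}\qquad h+2\omega=\|x-p\|^2 .
\end{equation}
If $\alpha$ is the signed angle from $p$, then $\theta=\sqrt2\sin(\alpha/2)$ is an analytic parameter of the circle near $p$. Along the circle we have $h=0$ and $\omega=\theta^2$.

\begin{lemma}\label{lem:arc}
Let $v(\theta)>0$ be analytic on a bounded open interval containing $0$. Put $g(C)=v'(0)^TCv'(0)$.
\begin{description}
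\item{(i)} If $C$ is copositive and $\varphi(\theta)=v(\theta)^TCv(\theta)$ vanishes at $0$, then $g(C)=\varphi''(0)/2$.
\item{(ii)} Let $\beta>0$ and $\gamma\geq0$. For small $\tau>0$, let $C_\tau$ be copositive with
\[
v(\theta)^TC_\tau v(\theta)=(\theta^2-\tau\beta)^2+\tau^2\gamma .
\]
Then $|g(C_\tau)|\leq\tau\gamma/\beta+O(\tau^{3/2})$ as $\tau\downarrow0$.
\end{description}
\end{lemma}

\begin{proof}
(i) We have $\varphi''(0)=2g(C)+2v''(0)^TCv(0)$, and $Cv(0)=0$ by \eqref{eq:zero}.

(ii) Let $\delta$ be the least coordinate of $v(0)$. For each unit vector $z$, both vectors $v(0)\pm\delta z$ are nonnegative. Adding the two resulting inequalities gives $\delta^2z^TC_\tau z\geq-\tau^2(\beta^2+\gamma)$. Hence
\[
\|z\|_\tau^2=z^TC_\tau z+\delta^{-2}\tau^2(\beta^2+\gamma)\|z\|^2
\]
defines a seminorm. In particular, $g(C_\tau)\geq-O(\tau^2)$.

Let $U$ be the linear span of the vectors $v(\theta)$. It has a basis consisting of such vectors, and their seminorms remain bounded as $\tau\downarrow0$. Thus $\|z\|_\tau\leq K\|z\|$ on $U$, with $K$ independent of $\tau$.

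Put $s=\sqrt{\tau\beta}$ and $z=(v(s)-v(-s))/(2s)$. Then $z-v'(0)$ lies in $U$ and has norm $O(\tau)$. Since $v(s)+v(-s)\geq0$, the parallelogram identity and copositivity give
\[
4s^2\,z^TC_\tau z\leq2v(s)^TC_\tau v(s)+2v(-s)^TC_\tau v(-s)=4\tau^2\gamma .
\]
Therefore $\|v'(0)\|_\tau\leq(\tau\gamma/\beta+O(\tau^2))^{1/2}+O(\tau)$. Squaring gives the upper bound on $g(C_\tau)$.
\end{proof}

\subsection{Combinatorial QCQPs}\label{sec:comb}

In $F\times Z$, the NIQC conditions hold for each fixed $z\in Z$. Without hollows, $P\times\{0,1\}^k$ has a CPP representation with one constraint and order $O(k)$ for fixed $P$ \cite{AKK14,Burer}. By Theorem~\ref{thm:discrete}, a single hollow raises these numbers to $2^k$ and $\Theta(2^{k/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
\emph{Step 1: the upper bound on $\rho$.} We use the disjunctive construction \cite{Balas}. With $R_z(u,\lambda)=(u,\lambda z,\lambda)$, we have
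\begin{equation}\label{eq:disj}
\M(\widehat{F\times Z})=\sum_{z\in Z}R_z\M(\widehat F)R_z^T .
\end{equation}
Theorem~\ref{thm:upper} gives $\rho(F)\leq1$. Hence $r=\rho(F\times Z)\leq M$.

\emph{Step 2: a subspace of dimension at most $r$.} Choose a linear function $t$ that is injective on $Z$. Number the points $z^j\in Z$ so that the values $t_j=t(z^j)$ increase, and put $t_{M+1}=t_M+1$.

Choose coordinates in which $E_1$ is the unit ball. Then $F$ contains the unit sphere, and $h\geq0$ on $F$. Passing to a subarc $M$ times, we find an arc of a great circle along which each $(x,z^j)$ has an analytic lift $v^j>0$. Fix a point $p$ inside this arc, and use $\omega$ and $\theta$ as above.

Let $g_j$ be the functional of Lemma~\ref{lem:arc} for $v^j$, and write $g=(g_1,\ldots,g_M)$. Define
\[
W=\operatorname{span}\{g(\widetilde A^k):1\leq k\leq r\}\subseteq\R^M .
\]
We shall show that $W=\R^M$, which gives $r\geq M$. Let $\pi$ be the orthogonal projection onto $W^\perp$. The map $\Lambda(q)=\pi g([q])$ is linear, and
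\[
\Lambda(q)=\pi g(C)\qquad\text{for every certificate $C$ of $q$.}
\]

Along each arc, $h=0$ and $\omega^2=\theta^4$. Lemma~\ref{lem:arc}(i) gives $\Lambda(h)=\Lambda(\omega^2)=0$. If $\beta(z)$ is affine and positive on $Z$, then Lemma~\ref{lem:arc}(ii) gives $\Lambda((\omega-\tau\beta)^2)=O(\tau^{3/2})$. Hence $\Lambda(\beta\omega)=0$. By taking differences, this holds for every affine $\beta$. Consequently, for fixed affine functions $\beta(z),\gamma(z)$ and fixed $\lambda\in\R$,
\begin{equation}\label{eq:small}
q_\tau=(\omega-\tau\beta)^2+\tau^2\gamma+\tau\lambda h\qquad\text{satisfies}\qquad\Lambda(q_\tau)=O(\tau^2).
\end{equation}

\emph{Step 3: a test function for $z^i$.} Fix $i$, put $\Delta=t_{i+1}-t_i$, and let $0<\epsilon<\Delta$. In \eqref{eq:small}, take
\[
\beta=t-t_i-\epsilon,\qquad\gamma=\frac{\epsilon^2(t-t_{i+1})}{\Delta},\qquad\lambda=\max_Z|\beta| .
\]
We claim that
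\begin{equation}\label{eq:valid}
(\xi-\beta(z))^2+\gamma(z)\geq0\qquad(\xi\geq0,\ z\in Z).
\end{equation}
This is clear if $t(z)\geq t_{i+1}$. Otherwise $s=t_i-t(z)\geq0$, and the left side is at least
\[
(s+\epsilon)^2-\epsilon^2(1+s/\Delta)=s^2+s\epsilon(2-\epsilon/\Delta)\geq0 .
\]
By \eqref{eq:valid}, $q_\tau\geq0$ at the points of $F\times Z$ where $\omega\geq0$. Where $\omega<0$, we use $\beta^2+\gamma\geq0$ from \eqref{eq:valid} and $h\geq2|\omega|$ from \eqref{eq:omega}. They give $q_\tau\geq2\tau(\beta+\lambda)|\omega|\geq0$. So $q_\tau$ has a certificate $C_\tau$ for every $\tau>0$.

Along the $i$th arc, $q_\tau=\theta^4+2\epsilon\tau\theta^2$. For $j>i$, we have $\beta(z^j)>0$ and $0\leq\gamma(z^j)/\beta(z^j)\leq\epsilon^2/\Delta$. Lemma~\ref{lem:arc} therefore gives
\begin{equation}\label{eq:triangular}
g_i(C_\tau)=2\epsilon\tau,\qquad |g_j(C_\tau)|\leq\epsilon^2\tau/\Delta+O(\tau^{3/2})\quad(j>i).
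\end{equation}

\emph{Step 4: induction.} Let $e^1,\ldots,e^M$ be the unit vectors of $\R^M$. Assume that $\pi e^j=0$ for all $j<i$. Then $\sum_{j\geq i}g_j(C_\tau)\pi e^j=\Lambda(q_\tau)=O(\tau^2)$. Divide by $\tau$ and let $\tau\downarrow0$ with $\epsilon$ fixed. By \eqref{eq:triangular},
\[
2\epsilon\|\pi e^i\|\leq M\epsilon^2/\Delta .
\]
Since $W$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ gives $\pi e^i=0$. Hence $W=\R^M$ and $r=M$.

\emph{Step 5: the order.} In any representation of order $N$, the matrices $A^k$ may be taken linearly independent. Hence $N(N+1)/2\geq M$, which gives the lower bound.

For the upper bound, let $b=\lceil\sqrt M\rceil$, and label the points of $Z$ by distinct pairs $(i,j)\in\{1,\ldots,b\}^2$. Take variables $x^1,\ldots,x^b,w^1,\ldots,w^b\in\R^{N_0}_+$, and write $|\cdot|$ for the sum of the coordinates. The form
\[
\Bigl\|\sum_ix^i-\sum_jw^j\Bigr\|^2+\sum_{i\neq j}\bigl(|x^i||x^j|+|w^i||w^j|\bigr)+\sum_{(i,j)\text{ not a label}}|x^i||w^j|
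\]
is copositive. Its nonnegative zeros are the vectors with $x^i=w^j$ for one label $(i,j)$ and all other blocks zero. On the face of $\CP^{2bN_0}$ that it exposes, the $M$ labeled off-diagonal blocks therefore range independently over $\CP^{N_0}$. Impose the equations representing $\M(\widehat F)$ on each of these blocks, and apply \eqref{eq:disj}.
\end{proof}

\subsection{The standard quadratic optimization problem with hollows}\label{sec:stqp}

Let $F$ be as in Theorem~\ref{thm:two}. In barycentric coordinates, $P$ is the standard simplex, and (C2) and (C3) hold with $\G=\F=\K=\CP^4$. This is the setting of \cite[Section 5.2]{KKA}. By a \emph{central arc} we mean an open arc of the intersection of some $\partial E_i$ with a plane through the center of $E_i$.

\begin{lemma}\label{lem:nonlinear}
Let $v>0$ be an analytic lift of a central arc of $\partial E_i$, and define $g$ at a point $p$ of the arc. Let $\mathcal T$ consist of $q_i$ and the squares of all affine functions that vanish somewhere on the arc. Choose a certificate $C_q$ of each $q\in\mathcal T$. Then no linear functional $\Lambda$ on the quadratic functions satisfies $\Lambda(q)=g(C_q)$ for all $q\in\mathcal T$.
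\end{lemma}

\begin{proof}
Suppose that $\Lambda$ does, and use coordinates in which $q_i=h$. Lemma~\ref{lem:arc} gives $\Lambda(h)=\Lambda(\omega^2)=0$ and $\Lambda((\omega-\tau)^2)=O(\tau^{3/2})$. Hence $\Lambda(\omega)=0$, and \eqref{eq:omega} yields $\Lambda(\|x-p\|^2)=0$. However, $\|x-p\|^2$ equals $2\theta^2$ along the arc, and it is a sum of three squares vanishing at $p$. Applying Lemma~\ref{lem:arc}(i) to each square gives $\Lambda(\|x-p\|^2)=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Theorem~\ref{thm:upper} gives $\rho(F)\leq2$. Suppose that $\rho(F)\leq1$. Certificates then have the form $[q]-y\widetilde A$ with $y\in\R$, where $\widetilde A=O$ if $\rho(F)=0$.

\emph{Step 1: uniqueness of multipliers.} Call $p\in F$ \emph{rigid} if every quadratic $q\geq0$ on $F$ with $q(p)=0$ has exactly one multiplier, which we denote by $y(q)$. We claim that every central arc contains a subarc of rigid points.

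Take an analytic lift $v>0$ on a subarc. If $\widetilde Av$ vanishes identically, then $g(\widetilde A)=0$, and $\Lambda(q)=g([q])$ contradicts Lemma~\ref{lem:nonlinear}. So $\widetilde Av\neq0$ on a smaller subarc. If $q$ vanishes at a point there, then \eqref{eq:zero} gives $[q]v=y\widetilde Av$, which determines $y$.

\emph{Step 2: normalization.} Let $V$ be the four-dimensional space of affine functions on $\R^3$, and put $V_p=\{l\in V:l(p)=0\}$. Let $p$ be rigid. By uniqueness, $y$ is additive and positively homogeneous on the sums of squares of elements of $V_p$. Hence $l\mapsto y(l^2)$ is a quadratic form on $V_p$. The forms belonging to two rigid points agree on their common domain.

Choose three non-collinear rigid points $p^1,p^2,p^3$, and coordinates on $V$ that include $l(p^1),l(p^2),l(p^3)$. Each quadratic monomial in these coordinates survives on at least one $V_{p^a}$. If it survives on two of them, its two coefficients agree. So there is a linear functional $y_0$ on the quadratic functions such that $y(l^2)=y_0(l^2)$ on all three $V_{p^a}$.

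Let $p$ be a rigid point outside the three lines through pairs of the $p^a$. The quadratic form $y(l^2)-y_0(l^2)$ on $V_p$ vanishes on the three distinct hyperplanes $V_p\cap V_{p^a}$, so it is zero. By Step 1, such points $p$ are dense in each $\partial E_i$.

Replace $[q]$ by $[q]-y_0(q)\widetilde A$. This preserves linearity, \eqref{eq:lift} and the certificates. Since the copositive cone is closed, we now have
\begin{equation}\label{eq:squares}
[l^2]\text{ is copositive whenever $l\in V$ vanishes at a point of some }\partial E_i .
\end{equation}
Each $q_i$ has a unique multiplier $y_i$, by Step 1. If $y_i=0$, then $\Lambda(q)=g([q])$ contradicts Lemma~\ref{lem:nonlinear}, in view of \eqref{eq:squares}. Hence two of the multipliers, say $y_i$ and $y_j$, are nonzero and have the same sign. The functions $q_i/|y_i|$ and $q_j/|y_j|$ then have the same multiplier. Their certificates $C^i$ and $C^j$ satisfy
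\begin{equation}\label{eq:diff}
C^i-C^j=\bigl[\,q_i/|y_i|-q_j/|y_j|\,\bigr].
\end{equation}

\emph{Step 3: the point of contact.} Let $p$ be the point where $E_i$ and $E_j$ touch, and let $w\neq0$ be a direction in their common tangent plane. Let $D_i$ and $D_j$ be the homogeneous quadratic parts of $q_i$ and $q_j$. We claim that
\begin{equation}\label{eq:curv}
D_i(w)/|y_i|\geq D_j(w)/|y_j| .
\end{equation}
Use coordinates in which $q_j=h$, and scale $w$ to unit length. Choose a semialgebraic lift $v(s)>0$ of $x(s)=\sqrt{1-s^2}\,p+sw$ for small $s>0$, with zero coordinates deleted as before. Expand it in a Puiseux series $v(s)=\sum_\nu s^\nu v_\nu$. Negative exponents may occur.

The leading coefficient of each coordinate is positive. Hence the truncated series
\[
\bar v=\sum_{\nu\leq1}s_0^\nu v_\nu
\]
is nonnegative for a sufficiently small $s_0>0$. Put $\Lambda(q)=\bar v^T[q]\bar v$. By \eqref{eq:zero}, $C^jv(s)=0$ for all small $s$. Thus $C^jv_\nu=0$ for all $\nu$, and \eqref{eq:diff} gives
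\begin{equation}\label{eq:pos}
\Lambda\bigl(q_i/|y_i|-q_j/|y_j|\bigr)=\bar v^TC^i\bar v\geq0 .
\end{equation}

Let $l\in V_p$. By \eqref{eq:squares} and \eqref{eq:zero}, the matrix $[(l-l(x(s)))^2]$ is positive semidefinite. Letting $s\downarrow0$ shows that $[l^2]=R^TR$ for some matrix $R$. We have
\[
\|Rv(s)\|^2=l(x(s))^2=s^2(w^T\nabla l)^2+O(s^3).
\]
Hence $Rv_\nu=0$ for $\nu<1$, and $\|Rv_1\|^2=(w^T\nabla l)^2$. Therefore $\Lambda(l^2)=s_0^2(w^T\nabla l)^2$. By linearity,
\begin{equation}\label{eq:hess}
\Lambda\bigl(D(x-p)\bigr)=s_0^2D(w)\qquad\text{for every quadratic form }D.
\end{equation}
In particular, $\Lambda(\omega^2)=0$. For small $\tau>0$, \eqref{eq:squares} gives
\[
0\leq\Lambda((\omega-\tau)^2)=-2\tau\Lambda(\omega)+\tau^2\Lambda(1),
\]
so $\Lambda(\omega)\leq0$.

The gradients of $q_i$ and $q_j$ at $p$ add up to zero. By \eqref{eq:omega}, we thus have $q_j=D_j(x-p)-2\omega$ and $q_i=D_i(x-p)+2\omega$. Substituting into \eqref{eq:pos}, and using \eqref{eq:hess} and $\Lambda(\omega)\leq0$, proves \eqref{eq:curv}.

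\emph{Step 4: contradiction.} Exchanging $i$ and $j$ shows that equality holds in \eqref{eq:curv}. In the original coordinates, $D_i(w)=w_1^2+w_2^2+iw_3^2$. The common tangent plane contains a nonzero direction with $w_3=0$, which gives $|y_i|=|y_j|$. It also contains the direction $(0,0,1)$, which then gives $i=j$. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the worst-case number of linear constraints that the extension method of \cite{KKA} requires in a CPP representation of unrestricted order. For a polyhedrally generated starting cone, this number is two. It is attained already by three ellipsoidal hollows in a tetrahedron. If the NIQC conditions hold only for each fixed value of a discrete variable, no constant bound remains: the product of a separated hollowed polytope and an $M$-point set needs exactly $M$ constraints. For $M\geq3$, such products are therefore beyond the reach of the method from any polyhedrally generated cone.

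The lower bounds concern relaxations that are exact for all objective functions and whose constraints are independent of the objective. They do not cover approximate or objective-dependent formulations. We have not decided whether Corollary~\ref{cor:limit} holds for $|Z|=2$, or whether a bounded number of constraints can always be combined with polynomial order under (C2) and (C3).

\begin{thebibliography}{99}
\small

\bibitem{AKW} C.~J. Argue, F.~K{\i}l{\i}n\c{c}-Karzan and A.~L. Wang. Necessary and sufficient conditions for rank-one-generated cones. \emph{Math. Oper. Res.}, 48:100--126, 2023.

\bibitem{AKK14} N.~Arima, S.~Kim and M.~Kojima. Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. \emph{Pac. J. Optim.}, 10:437--451, 2014.

\bibitem{AKK24} N.~Arima, S.~Kim and M.~Kojima. Exact SDP relaxations for a class of quadratic programs with finite and infinite quadratic constraints. arXiv:2409.07213.

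\bibitem{Balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.}, 89:3--44, 1998.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{Burer} S.~Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. \emph{Math. Program.}, 120:479--495, 2009.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{FMPT} S.~Fiorini, S.~Massar, M.~K. Patra and H.~R. Tiwary. Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125.

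\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem{JY} A.~Joyce and B.~Yang. Convex hull results on quadratic programs with non-intersecting constraints. \emph{Math. Program.}, 205:539--558, 2024.

\bibitem{KKT} S.~Kim, M.~Kojima and K.-C. Toh. A Lagrangian--DNN relaxation: a fast method for computing tight lower bounds for a class of quadratic optimization problems. \emph{Math. Program.}, 156:161--187, 2016.

\bibitem{KKA} M.~Kojima, S.~Kim and N.~Arima. Extending exact convex relaxations of quadratically constrained quadratic programs. arXiv:2504.03204.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. 47th ACM STOC}, 567--576, 2015.

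\bibitem{More} J.~J. Mor\'e. Generalizations of the trust region problem. \emph{Optim. Methods Softw.}, 2:189--209, 1993.

\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.}, 2:26--44, 2018.

\bibitem{SZ} J.~F. Sturm and S.~Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.}, 28:246--267, 2003.

\bibitem{YAB} B.~Yang, K.~Anstreicher and S.~Burer. Quadratic programs with hollows. \emph{Math. Program.}, 170:541--553, 2018.

\end{thebibliography}

\end{document}
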